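\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Exact Limit of Pool Equalization by Advanced Mining in Bitcoin-NG under Log-Concave Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the advanced mining game of Wang et al.\ for Bitcoin-NG, each pool chooses a start time $s$, stays on the micro block available at that time, and maximizes its expected reward in the current round. Computations for two and three pools indicate that small pools start earlier than large ones. In this paper, we determine how far this effect can equalize leader election when the reward is increasing and strictly log-concave in $s$. We first solve the $N$-player game. We then prove a lower bound: among pools with a common reward and rates $\lambda_1\ge\dots\ge\lambda_N$, the $n$ largest win at least a fraction $\prod_{j>n}B_j/(B_j+\lambda_j)$ of the key blocks, where $B_j=\lambda_2+\dots+\lambda_j$. The bound is exact. With the reward $s^k$ and a long enough micro block phase, the equilibrium is within $\ln(1+k)/k$ of it for all hash rates at once. In the limit, the largest pool wins only as often as the second largest, whatever its hash rate, and it cannot gain by splitting. For each $k$ we also find the exact maximum winning probability of a pool. For Bitcoin-NG without minted coins, it is about $0.642$.
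\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{itcoin} \cite{nakamoto} gives each block to a miner drawn in proportion to computing power. Any concentration of computing power in mining pools therefore becomes an equal concentration of control over the ledger. This is hard to avoid without identities. Chen, Papadimitriou and Roughgarden \cite{cpr} and Leshno and Strack \cite{ls} showed that the proportional rule is the only anonymous way to allocate a fixed prize that resists both splitting and merging.

Bitcoin-NG \cite{ng} uses the same lottery to elect a leader through a key block. The leader then records transactions in a stream of micro blocks and shares their fees with the next leader. The prize of the lottery is thus no longer fixed: it depends on which micro block the next key block extends.

Wang, Bai, Wang, Liew and Zhang \cite{wang} studied the resulting choice, which they call advanced mining. A pool that starts on an early micro block gives up fees but gains a head start. They solved the two-player game and left the explicit $N$-player equilibrium open. Their computations show smaller pools starting earlier and gaining more in their frequency of success.

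In this paper, we ask how far this advantage of small pools can be pushed by changing how the reward grows with the start time. We call a reward \emph{regular} if it is increasing and strictly log-concave (see Section III). The rewards of \cite{wang} are regular. We make three contributions.

\begin{itemize}
\item First, we solve the $N$-player game for regular rewards. This requires correcting the winning probabilities of \cite{wang}. The pure equilibrium is unique, and a backward recursion gives it. When the micro block phase is finite, a continuous increasing common reward gives a unique equilibrium for all hash rates if and only if it is regular.

\item Second, we prove that for pools with a common regular reward and rates $\lambda_1\ge\dots\ge\lambda_N$, the $n$ largest win at least the fraction
\begin{equation}\label{star}
C_n^*=\prod_{j=n+1}^{N}\frac{B_j}{B_j+\lambda_j},\qquad B_j=\sum_{i=2}^{j}\lambda_i ,
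\end{equation}
of the key blocks won by these pools. This holds even if the reward is tuned to the hash rates.

\item Third, we show that the rewards $s^k$, which use no knowledge of the hash rates, approach \eqref{star} uniformly as $k\to\infty$, provided that the micro block phase is long enough. We find the exact worst-case error and the exact cap on any pool's winning probability. We also show that a regular reward needs growth $s^{k-o(1)}$ to guarantee that cap.
\end{itemize}

The limit \eqref{star} does not involve $\lambda_1$, and $C_1^*=C_2^*/2$. The two largest pools therefore win equally often in the limit. If the other pools are of equal size, then $C_n^*=n/N$. For example, a pool with $90\%$ of the hash rate that faces ten pools with $1\%$ each chooses to win only about one key block in eleven.

The idea that a variable total reward can restrain large players is not new. Kiffer and Rajaraman \cite{happy} peg the reward to the total hash rate, and Mazorra and Della Penna \cite{sybil} shrink it as more identities appear. Our contribution is the exact limit for rewards that depend only on the micro block extended, which to our knowledge was not known. As in \cite{wang}, the results concern non-colluding pools that maximize their reward in the current round. They give no protection against a malicious majority.

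Section II describes the mining race, and Section III describes the protocol and its rewards. Section IV contains the results and proofs. Section V gives numerical examples, and Section VI concludes.

\section{Blockchain Preliminary}

\subsection{Proof of Work and Mining}

There are $N\ge2$ pools with rates $\lambda_1\ge\dots\ge\lambda_N>0$. We write
\[
\Lambda=\sum_n\lambda_n,\qquad p_n=\lambda_n/\Lambda,\qquad \mu=\Lambda-\lambda_1=B_N .
\]
Pool $n$ starts at time $s_n$ and solves the puzzle at time $s_n+X_n$. The $X_n$ are independent exponential variables with rates $\lambda_n$, and the first solution wins. As in \cite{gap}, the probability that nobody has won by time $t$ is
\[
S(t)=\exp\Big(-\sum_j\lambda_j(t-s_j)^+\Big).
\]
Let $S_{-n}$ be the same expression without pool $n$. Pool $n$ wins with probability
\begin{equation}\label{P}
P_n=\lambda_nM_n,\qquad M_n=\int_{s_n}^\infty S(t)\,dt .
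\end{equation}

For $N\ge3$, \eqref{P} differs from Eq.~(24) of \cite{wang}, which multiplies the probabilities of beating each rival. Those events all involve $X_n$ and are not independent. For three equal pools that start together, the product gives $1/4$ instead of $1/3$.

We will use $h(t)=S(t)/\int_t^\infty S$, the reciprocal of the expected remaining time. Explicitly,
\begin{equation}\label{h}
\frac1{h(t)}=\int_0^\infty\exp\Big(-\sum_j\lambda_j\big(u-(s_j-t)^+\big)^+\Big)du .
\end{equation}
Thus $h(t)$ depends only on the remaining delays $(s_j-t)^+$ and is strictly decreasing in each of them. In particular, it is nondecreasing in $t$.

\subsection{Honest Mining and Concentration}

We measure concentration by $C_n=P_1+\dots+P_n$, the probability that one of the $n$ largest pools wins. Honest pools all start at the same time, which gives $C_n=p_1+\dots+p_n$.

\section{Bitcoin-NG Blockchain Protocol}

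\subsection{Key Blocks and Micro Blocks}

We follow the model of \cite{wang}. A round opens with a key block at time $0$. The leader issues micro blocks at a constant rate until time $T_b$, and we treat them as a continuous stream. The difficulty is fixed, and $T_m=1/\Lambda$.

Pool $n$ chooses $s_n\in I=[0,T_b]$ and mines on the micro block of time $s_n$ until the round ends. The mining-duration length of \cite{wang} is $\tau_n=T_b+T_m-s_n$. We also allow $T_b=\infty$ and $I=[0,\infty)$, where micro blocks continue until the next key block.

\subsection{Incentives}

Pool $n$ receives $Q_n(s_n)$ if it wins, and it maximizes
\[
\pi_n=Q_n(s_n)P_n .
\]
Let $R\ge0$ be the minted reward, $\phi>0$ the fees per unit time, and $\alpha\in[0,1)$ the current leader's fraction of the fees. In \cite{wang}, the current leader has $Q_n(s)=R+\phi s$, and every other pool has
\begin{equation}\label{affine}
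Q_n(s)=R+(1-\alpha)\phi s .
\end{equation}

A reward $Q:I\to[0,\infty)$ is \emph{regular} if it is continuous and strictly increasing, and $\ln Q$ is strictly concave on $I\setminus\{0\}$. If $T_b=\infty$, we also require $\ln Q(s)/s\to0$. For $\theta>0$, a regular reward has a unique maximizer
\[
\sigma(\theta)=\arg\max_{s\in I}Q(s)e^{-\theta s},
\]
and $\sigma$ is continuous and nonincreasing. For $Q(s)=c(a+s)$, $\sigma(\theta)$ is the point of $I$ nearest to $1/\theta-a$. For $Q(s)=cs^k$, it is $\min\{T_b,k/\theta\}$.

Pools have a \emph{common} reward if their $Q_n$ are positive multiples of one function $Q$. In \cite{wang}, all pools other than the current leader have a common regular reward. If $R=0$, all pools have the common reward $Q(s)=s$.

Earlier work on Bitcoin-NG incentives asks which values of $\alpha$ and which attacker sizes permit profitable deviations \cite{ng,yin,niu,greedy}. Closer to our setting is the gap game of Tsabary and Eyal \cite{gap}. There, miners pay for running their machines, and the reward depends on the finishing time instead of the start time. They found numerically that start times vary with a miner's size. Kim and Seo \cite{kimseo} construct gap game equilibria one miner at a time, beginning with the largest, and show that in step-function equilibria each miner starts all its machines together. Lemma~\ref{split} and the recursion in Theorem~\ref{solve} are counterparts of these facts. Formally, our game is also a price competition in the style of Perloff and Salop \cite{ps}, with the start time as the price.

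\section{Game-Theoretical Analysis of Pool Equalization}

\subsection{One-Pool Mining Optimization}

We first fix the start times of the other pools. Differentiating $P_n=\lambda_ne^{\lambda_ns_n}\int_{s_n}^\infty e^{-\lambda_nt}S_{-n}(t)\,dt$ gives
\begin{equation}\label{theta}
\frac{\partial\ln P_n}{\partial s_n}=-\theta_n,\qquad \theta_n=h(s_n)-\lambda_n .
\end{equation}
So $\theta_n$ is pool $n$'s marginal cost of waiting. By \eqref{h}, it is continuous, nondecreasing in $s_n$, and nonincreasing in the other start times. In particular, $\ln P_n$ is concave in $s_n$.

Integrating $-S'(t)=\sum_{j:s_j<t}\lambda_jS(t)$ over $[s_n,\infty)$ gives $S(s_n)=\sum_j\lambda_j\min\{M_j,M_n\}$. Hence
\begin{equation}\label{sum}
\theta_n=\sum_{j\ne n}\lambda_j\min\{1,M_j/M_n\}>0 .
\end{equation}

\begin{lemma}\label{br}
If $Q_n$ is regular, then $\pi_n$ is strictly log-concave in $s_n$, and $s_n$ is a best response if and only if $s_n=\sigma_n(\theta_n)$.
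\end{lemma}

\begin{proof}
Fix $\theta_n$ at its value in the given profile. As functions of pool $n$'s start time $t$, both $\ln\pi_n$ and $\ln Q_n(t)-\theta_nt$ are strictly concave. If $Q_n(s_n)=0$, then $s_n$ maximizes neither. Otherwise they have the same one-sided derivatives at $s_n$, so $s_n$ maximizes one exactly when it maximizes the other.
\end{proof}

A large pool might try to obtain the advantage of small pools by posing as several of them. Identities that start together change nothing, and the next lemma deals with the remaining case.

\begin{lemma}\label{split}
Let $Q_n$ be regular. Suppose that pool $n$ divides its rate into positive parts $x_1,\dots,x_J$ that start at times $t_1<\dots<t_J$, where $J\ge2$. Whatever start times the other pools use, even if they split or randomize, some single start time gives pool $n$ a strictly larger expected reward.
\end{lemma}

\begin{proof}
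Write $\lambda=\lambda_n$ and $Q=Q_n$. Define
\[
x(t)=\sum_{t_j\le t}x_j,\qquad G(t)=\sum_{t_j\le t}x_jQ(t_j),
\]
and $Z(t)=\exp\int_0^t(\lambda-x(u))\,du$. Let $S_{-n}$ be the rivals' survival function, and put $K(s)=\int_s^\infty e^{-\lambda t}S_{-n}(t)\,dt>0$. A single start at $s$ earns $\pi(s)=\lambda e^{\lambda s}Q(s)K(s)$. By Fubini's theorem, the split earns
\[
\int_0^\infty G(t)Z(t)e^{-\lambda t}S_{-n}(t)\,dt=\int K\,d(GZ).
\]
The function $Z$ is continuous and nondecreasing, and $G\le Qx$. Therefore, as measures,
\[
d(GZ)=QZ\,dx+G\,dZ\le Q\,d(xZ),
\]
with strict inequality on $(t_1,t_2)$. So the split earns less than $\int\pi\,dF$, where $dF(s)=\lambda^{-1}e^{-\lambda s}\,d(xZ)(s)$. This measure is supported on $[t_1,t_J]$, and its mass is $\int_0^\infty x(t)e^{-\int_0^tx}\,dt=1$.
\end{proof}

\subsection{Two-Player Mining Game}

The two-player game shows where the limit comes from. If $s_1\ge s_2$, then \eqref{P} and \eqref{sum} give
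\begin{equation}\label{two}
P_1=p_1e^{-\lambda_2(s_1-s_2)},\quad \theta_1=\lambda_2,\quad \theta_2=\lambda_2\frac{P_1}{P_2}.
\end{equation}
With a common regular reward, pool $2$ starts strictly earlier only if $\theta_2>\theta_1$. This means $P_1>1/2$.

Now let $Q(s)=s^k$ and $T_b\ge k/\lambda_2$. The equilibrium conditions $s_n=k/\theta_n$ reduce to $f(P_1)=\ln p_1$, where
\[
f(y)=\ln y+k(2-1/y)
\]
is increasing. The solution lies in $[1/2,p_1]$ and equals
\[
\beta_k(p_1)=\frac{k}{W(ke^{2k}/p_1)},
\]
where $W$ is the Lambert function. For $k=1$ this is the case $R=0$ of the two-player solution in \cite{wang}.

We write $\beta_k=\beta_k(1)$. Since $2\beta_k-1=\beta_k\ln(1/\beta_k)/k$, we have
\[
\frac12<\beta_k\le\frac12+\frac{\ln2}{4k},\qquad \beta_1\approx0.642 .
\]

\subsection{$N$-Player Mining Game}

We place the pools backward in time. Let $A$ be the set of pools not yet placed, and let $\Lambda_A$ be their total rate. Initially $A$ contains all pools, $t_0=T_b$, and $m(t)\equiv1/\Lambda$. Repeat the following steps until $A$ is empty.

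\begin{enumerate}
\item For each $n\in A$, find the root $t\in[0,t_0]$ of
\begin{equation}\label{root}
t=\sigma_n\big(1/m(t)-\lambda_n\big).
\end{equation}
\item Choose a pool $n$ with the largest root. Let $s_n$ be this root, and remove $n$ from $A$.
\item Put $t_0=s_n$ and $m_0=m(s_n)$. If $A$ is nonempty, replace $m$ by
\begin{equation}\label{m}
m(t)=\frac1{\Lambda_A}-\Big(\frac1{\Lambda_A}-m_0\Big)e^{-\Lambda_A(t_0-t)} .
\end{equation}
\end{enumerate}

\begin{theorem}\label{solve}
Let $Q_1,\dots,Q_N$ be regular, but not necessarily common. The recursion is well defined, and its output is the unique pure Nash equilibrium. If $T_b<\infty$, there is no other mixed equilibrium.
\end{theorem}

\begin{proof}
\emph{Existence.} In the first pass, the right side of \eqref{root} is a constant in $I$. In later passes, $0<m_0<1/\Lambda_A$ by induction. Then $m$ is decreasing on $[0,t_0]$ and lies in $(0,1/\Lambda_A)$. So the right side of \eqref{root} is defined, continuous, nonnegative and nonincreasing.

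At $t_0$ the right side has the same value as in the previous pass. That value is at most the pool's previous root, which is at most $t_0$. Hence \eqref{root} has exactly one root.

Consider a later pass, which places pool $n$. In the final profile, the pools then in $A$ start no later than $s_n$, and the others start no earlier than $t_0$. The running rate on $(s_n,t_0)$ is thus $\Lambda_A$. By induction, \eqref{m} gives $m(s_n)=1/h(s_n)$, and this is also true in the first pass. Lemma~\ref{br} shows that the profile is an equilibrium.

\emph{Uniqueness.} Let $s$ and $\tilde s$ be different pure equilibria, with functions $h$ and $\tilde h$. Among the pools with $s_n\ne\tilde s_n$, choose one that maximizes $\max\{s_n,\tilde s_n\}$. Say $s_n>\tilde s_n$. The remaining delays at time $s_n$ agree in the two profiles, so $h(s_n)=\tilde h(s_n)\ge\tilde h(\tilde s_n)$. Lemma~\ref{br} then gives $s_n\le\tilde s_n$, a contradiction.

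\emph{Mixed equilibria.} We use the argument of Milgrom and Roberts \cite{mr}. Let $T_b<\infty$. The best-response map $b$ is single-valued and continuous. It is nondecreasing, by Lemma~\ref{br} and the monotonicity of $\theta_n$.

Suppose that a mixed equilibrium is supported in a box $[u,v]$. By strict log-concavity, a start after $b_n(v)$ is strictly worse than $b_n(v)$ against every profile in the box. Likewise, a start before $b_n(u)$ is strictly worse than $b_n(u)$. So the equilibrium is supported in $[b(u),b(v)]$. When we iterate from $[0,T_b]^N$, both corners converge monotonically to fixed points of $b$, and hence to the pure equilibrium.
\end{proof}

Uniqueness for all hash rates also forces regularity.

\begin{proposition}\label{conv}
Let $T_b<\infty$, and let $Q\ge0$ be continuous and strictly increasing but not regular. For some $\theta>0$, two pools of rate $\theta$ with reward $Q$ have more than one pure equilibrium.
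\end{proposition}

\begin{proof}
Suppose that $Q(s)e^{-\theta s}$ has a unique maximizer for every $\theta\ge0$. The maximizer is then continuous in $\theta$. It equals $T_b$ at $\theta=0$ and tends to $0$ as $\theta\to\infty$, so it takes every value in $(0,T_b)$. Thus $\ln Q$ has a strict supporting line at every interior point, which makes $Q$ regular.

Hence some $\theta>0$ has two maximizers. Let both pools have rate $\theta$ and start at the same maximizer $t$. Then $\theta_n=\theta$. By the concavity of $\ln P_n$, a deviation to $s$ earns at most $\frac12Q(s)e^{-\theta(s-t)}\le\frac12Q(t)$. So each maximizer gives an equilibrium.
\end{proof}

From now on, equilibrium means pure equilibrium.

\subsection{Lower Bound on Concentration}

We begin with the order of start times that was observed in \cite{wang}. It does not need regularity.

\begin{lemma}\label{order}
Let pools $i$ and $j$ play best responses under a common reward $Q$ that is positive on $I\setminus\{0\}$. If $\lambda_i\ge\lambda_j$, then $s_i\ge s_j$.
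\end{lemma}

\begin{proof}
Both pools earn a positive amount. Suppose that $s_i<s_j$. For $t\in(s_i,s_j)$, let $\theta_i(t)$ be the waiting cost of $i$ when it alone moves its start to $t$. Define $\theta_j(t)$ in the same way. Neither pool gains by copying the other's start time, so \eqref{theta} gives
\[
\int_{s_i}^{s_j}\theta_j(t)\,dt\le\ln\frac{Q(s_j)}{Q(s_i)}\le\int_{s_i}^{s_j}\theta_i(t)\,dt .
\]
When $j$ moves to $t$, both pools are running from time $t$ on. When $i$ moves to $t$, pool $j$ has not yet started. By \eqref{h}, $\theta_j(t)+\lambda_j>\theta_i(t)+\lambda_i$. Thus $\theta_j(t)>\theta_i(t)$, a contradiction.
\end{proof}

\begin{theorem}\label{lower}
Let the $N$ pools have a common regular reward, which may depend on the hash rates. At the equilibrium, $P_1\ge\dots\ge P_N$, and for every $n$,
\[
C_n^*\le C_n\le p_1+\dots+p_n .
\]
This remains true if outside pools with arbitrary fixed start times join the race. In that case $C_n$ is conditioned on one of the $N$ pools winning, and $C_n^*$ and $p_n$ are computed from the rates of these $N$ pools.
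\end{theorem}

The second part covers the game of \cite{wang} for all $R$ and $\alpha$, with the current leader as the outside pool. It also allows for honest miners.

\begin{proof}
We treat the general case. Lemma~\ref{order} gives $s_1\ge\dots\ge s_N$, and so $M_1\le\dots\le M_N$. The $\lambda$-weighted average of $M_1,\dots,M_n$ is therefore at most that of $M_1,\dots,M_N$. This is the upper bound.

Let $o_n$ be the part of the sum \eqref{sum} that comes from outside pools. It is nonincreasing in $n$. Put $\delta_n=\theta_n-o_n-\mu$. Since $\sum_{j=n+1}^N\lambda_j=\mu-B_n$, we can rewrite \eqref{sum} as
\begin{equation}\label{key}
P_1+\dots+P_{n-1}=(B_n+\delta_n)M_n .
\end{equation}
For $n=1$ we have $B_1=0$, and so $\delta_1=0$.

We claim that $\theta_{n+1}\ge\theta_n$. If $s_{n+1}=s_n$, then $\theta_{n+1}-\theta_n=\lambda_n-\lambda_{n+1}\ge0$ by \eqref{theta}. If $s_{n+1}<s_n$, the claim follows from Lemma~\ref{br}, because $\sigma$ is nonincreasing. Consequently,
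\begin{equation}\label{delta}
0=\delta_1\le\delta_2\le\dots\le\delta_N .
\end{equation}

Adding $P_n=\lambda_nM_n$ to \eqref{key} yields, for $n\ge2$,
\begin{equation}\label{ratio}
\frac{C_{n-1}}{C_n}=\frac{B_n+\delta_n}{B_n+\delta_n+\lambda_n}\ge\frac{B_n}{B_n+\lambda_n}.
\end{equation}
Multiplying these inequalities and using $C_N=1$ gives $C_n\ge C_n^*$. Finally, \eqref{key} for $n$ and $n+1$ gives
\[
\frac{P_{n+1}}{P_n}=\frac{\lambda_{n+1}(B_n+\delta_n+\lambda_n)}{\lambda_n(B_n+\delta_{n+1}+\lambda_{n+1})}\le1 . \qedhere
\]
\end{proof}

\subsection{Rewards That Approach the Bound}

By \eqref{ratio}, the bound is approached when all pools have nearly the same waiting cost. The reward $s^k$ achieves this for large $k$. Its growth rate $k/s$ passes through every positive value, so it reaches the unknown value $\mu$, and it changes slowly there.

\begin{theorem}\label{power}
Let all pools have the common reward $Q(s)=s^k$ with $k>0$, and let $T_b\ge kT_m/(1-p_1)$. At the equilibrium:
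\begin{enumerate}
\item[(a)] $0\le C_n-C_n^*<W(k)/k\le\ln(1+k)/k$ for every $n$.
\item[(b)] Every pool has $P_n\le\beta_k(p_1)<\beta_k$.
\item[(c)] The confirmed micro blocks cover at least a fraction $k/(k+1)$ of the expected length of a round.
\end{enumerate}
For every $k$, the constants $W(k)/k$ and $\beta_k$ are best possible.
\end{theorem}

\begin{proof}
By \eqref{delta}, $\theta_n=\mu+\delta_n\ge\mu$. Since $T_b\ge k/\mu$, Lemma~\ref{br} gives $s_n=k/(\mu+\delta_n)$.

(a) Put $\delta=\delta_N$ and $\eta=\delta/(\mu+\delta)$, so that $\mu(s_1-s_N)=k\eta$. The running rate before $s_1$ is at most $\mu$. Therefore
\[
\frac{1-e^{-k\eta}}{\mu}\le\frac1{h(s_N)}<\frac1{\theta_N}=\frac{1-\eta}{\mu}.
\]
Thus $\eta<e^{-k\eta}$, which means $\eta<W(k)/k$.

Let $y_n=\mu C_n^*$. We prove by downward induction that
\[
y_n\le B_n+\lambda_n,\qquad (\mu+\delta)C_n\le y_n+\delta .
\]
Both hold for $n=N$, since $y_N=\mu=B_N$. Assume them for some $n\ge2$. Then
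\[
y_{n-1}=\frac{y_nB_n}{B_n+\lambda_n}\le B_n\le B_{n-1}+\lambda_{n-1}.
\]
By \eqref{ratio} and $\delta_n\le\delta$,
\begin{align*}
(\mu+\delta)C_{n-1}&\le y_n+\delta-\lambda_n\frac{y_n+\delta}{B_n+\lambda_n+\delta}\\
&\le y_n+\delta-\lambda_n\frac{y_n}{B_n+\lambda_n}=y_{n-1}+\delta ,
\end{align*}
where the second line uses $y_n\le B_n+\lambda_n$. This completes the induction. Hence $C_n\le(1-\eta)C_n^*+\eta$. Together with Theorem~\ref{lower} and the elementary bound $W(k)\le\ln(1+k)$, this proves (a).

(b) Let $y=p_1e^{-\mu(s_1-s_2)}$. The running rate is $\mu$ on $(s_2,s_1)$ and $\Lambda$ afterwards. So $P_1=S(s_2)y\le y$ and $1/h(s_2)=(1-y)/\mu$. It follows that
\begin{equation}\label{th2}
\theta_2=\frac{\mu}{1-y}-\lambda_2\ge\frac{\mu y}{1-y}.
\end{equation}
Therefore $\ln(p_1/y)=k(1-\mu/\theta_2)\ge k(2-1/y)$. This says $f(y)\le\ln p_1$, so $y\le\beta_k(p_1)$. By Theorem~\ref{lower}, $P_n\le P_1\le y$.

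(c) Every key block confirms the micro blocks up to time $s_N$ at least. The expected length of a round is $s_N+1/h(s_N)$, which is less than $s_N+1/\theta_N=s_N(1+1/k)$.

Two pools with $p_1\to1$ show that $\beta_k$ is best possible. For the constant in (a), let $\lambda_2=\dots=\lambda_N$. These pools start together by Lemma~\ref{order}, so
\[
C_1=p_1e^{-k\eta}>p_1e^{-W(k)}=p_1W(k)/k .
\]
Here $C_1^*=1/N$. Now let $p_1\to1$ and $N\to\infty$.
\end{proof}

For $T_b=\infty$, Theorems~\ref{lower} and~\ref{power} show that $C_n^*$ is the infimum of $C_n$ over common regular rewards. One sequence of rewards approaches it for all $n$, all $N$ and all hash rates.

The case $k=1$ is Bitcoin-NG with $R=0$. For finite $T_b$ and $k\ge1$, the reward $(1-\alpha)\phi T_b(s/T_b)^k$ never exceeds the next leader's share of the fees, so it needs no minting. The price of a cap close to $1/2$ is a steep reward, and no regular reward avoids this price.

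\begin{theorem}\label{growth}
Fix $\Lambda$ and $k>0$, let $T_b=\infty$, and let $Q$ be regular. Suppose that $P_1\le\beta_k$ at the equilibrium of every two-player game with total rate $\Lambda$ and common reward $Q$. Then
\[
\liminf_{s\to\infty}\frac{\ln Q(s)}{\ln s}\ge k .
\]
In particular, no concave regular reward guarantees a cap below $\beta_1$.
\end{theorem}

\begin{proof}
Let $\rho=\beta_k/(1-\beta_k)>1$. The equation $f(\beta_k)=0$ reads $\ln(1/\beta_k)=k(1-1/\rho)$. Take $\lambda_2=\theta\le\Lambda/2$. By \eqref{two} and Lemmas~\ref{br} and~\ref{order}, $s_1=\sigma(\theta)$ and $s_2\ge\sigma(\rho\theta)$. Since $\ln p_1\ge-2\theta/\Lambda$,
\[
\sigma(\theta)-\sigma(\rho\theta)\ge\frac{\ln(p_1/P_1)}{\theta}\ge\frac k\theta-\frac{k}{\rho\theta}-\frac2\Lambda .
\]
Sum this over those of $\theta,\rho\theta,\rho^2\theta,\dots$ that are at most $\Lambda/2$. We obtain $\sigma(\theta)\ge k/\theta-O(\ln(1/\theta))$ as $\theta\to0$.

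For $0<k'<k$ and all large $s$, it follows that $\sigma(k'/s)>s$. By concavity, the right derivative of $\ln Q$ at $s$ then exceeds $k'/s$. Integration proves the first claim. The second follows because a concave reward grows at most linearly and $\beta_k$ is continuous in $k$.
\end{proof}

\subsection{Variants of the Mining Game}

We finally examine two of the assumptions.

\textbf{Irregular rewards:} Theorem~\ref{lower} fails without regularity. A step reward tuned to known hash rates can make the largest pool win less often than each rival. When the rivals are equal, we can say exactly how far this goes.

\begin{proposition}\label{step}
Let $T_b=\infty$, let the largest pool have share $p$, and let the other $\nu=N-1$ pools be equal. There is a common positive nondecreasing reward with an equilibrium in which $P_1=y$ if and only if
\[
0<y\le p\quad\text{and}\quad y(1-y)^\nu\ge p(1-p)^\nu .
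\]
\end{proposition}

\begin{proof}
By Lemma~\ref{order}, the rivals start at a common time $t$, and pool $1$ starts at $t+d$ with $d\ge0$. Put $z=e^{-\mu d}$ and $g=Q(t+d)/Q(t)$, so that $y=pz$. Pool $1$ does not gain by moving to $t$, and a rival does not gain by moving to $t+d$, exactly when
\[
gz\ge1,\qquad 1-y\ge g(1-p)z^{1-1/\nu}.
\]
Eliminating $g$ gives the stated inequality.

Conversely, choose $d$ so that $z=y/p$. Let $Q=1$ on $[0,d)$ and $Q=1/z$ afterwards. Both conditions hold with $t=0$. Winning probabilities decrease with a pool's own start time, so deviations to $0$ and $d$ are the only ones to check.
\end{proof}

For two pools, the range is $1-p\le y\le p$. The most that any such reward can do is to exchange the two shares.

\textbf{Switching micro blocks:} Hash puzzles are memoryless, so a running pool could move to each new micro block without losing work. The winner's reward then depends on its finishing time. This is the gap game \cite{gap,kimseo} without operating costs. With fees alone, a cap still holds.

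\begin{proposition}\label{switch}
Let $T_b=\infty$, and let pool $n$ receive $c_nt$ if it wins at time $t$, where $c_n>0$. An equilibrium in start times exists, and every equilibrium has $P_n\le1/2$ for all $n$.
\end{proposition}

\begin{proof}
We may take $c_n=1$. Then
\[
\pi_n=\lambda_n\int_{s_n}^\infty tS(t)\,dt=\mathbb E\big[(s_n+X_n)S_{-n}(s_n+X_n)\big].
\]
Differentiating the two expressions gives
\begin{equation}\label{sw}
\frac{\partial\pi_n}{\partial s_n}=\lambda_n\big(\pi_n-s_nS(s_n)\big)=P_n-\sum_{j\ne n}D_{nj},
\end{equation}
where $D_{nj}=D_{jn}=\lambda_n\lambda_j\int_{\max\{s_n,s_j\}}^\infty tS(t)\,dt$. The derivative is positive at $s_n=0$, so it vanishes for every pool at an equilibrium. Hence
\[
P_n=\sum_{j\ne n}D_{jn}\le\sum_{j\ne n}P_j=1-P_n .
\]

For existence, $\pi_n$ is log-concave in $s_n$, because marginals of log-concave functions are log-concave \cite{prekopa}. A game on compact intervals has a pure equilibrium if each payoff is continuous and quasi-concave in the player's own action \cite{debreu}. Apply this on $[0,H]$ with $H>p_1/\mu$. A last starter has $\pi_n=S(s_n)p_n(s_n+1/\Lambda)$, so \eqref{sw} would be negative at $s_n=H$. Thus all pools start before $H$. By log-concavity, their choices remain optimal on $[0,\infty)$.
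\end{proof}

\section{Numerical Computations}

We first take the three-pool setting of \cite{wang}, with rates $(0.25,0.15,0.1)$, $T_b=8$, $\phi=10/8$ and $\alpha=3/11$. For $R=10$, Theorem~\ref{solve} shows that every pool starts at time $0$. The winning probabilities then equal the hash shares $(0.5,0.3,0.2)$.

For $R=0$, the recursion gives start times of about $(4,3.43,3.21)$ and winning probabilities of about $(0.424,0.332,0.243)$. The limit \eqref{star} corresponds to the probabilities $(5/14,5/14,4/14)$.

We next take one pool of share $p$ against $\nu$ equal rivals, under the assumptions of Theorem~\ref{power}. By the equality in \eqref{th2}, $y=P_1$ solves
\[
\ln\frac py=k\Big(1-\Big(\frac1{1-y}-\frac1\nu\Big)^{-1}\Big).
\]
Table~\ref{tab} lists some solutions. The entry $0.429$ needs only $T_b\ge2.5\,T_m$, which the parameters of \cite{wang} satisfy. So in their game with $R=0$, a $60\%$ pool that faces four $10\%$ pools wins a minority of the key blocks.

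\begin{table}[t]
\centering
\caption{Winning probability of the largest pool for $Q(s)=s^k$}
\label{tab}
\begin{tabular}{cc|ccc|c}
\hline
$p$ & $\nu$ & $k=1$ & $k=10$ & $k=100$ & $C_1^*$\\
\hline
0.6 & 4 & 0.429 & 0.256 & 0.207 & 0.200\\
0.9 & 1 & 0.617 & 0.514 & 0.501 & 0.500\\
0.9 & 10 & 0.538 & 0.212 & 0.108 & 0.091\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We solved the $N$-player advanced mining game for regular rewards and found how far it can equalize the pools. Under a common regular reward, the $n$ largest pools win at most their hash share and at least the fraction \eqref{star}. With a long enough micro block phase, the rewards $s^k$ approach this lower bound for all hash rates at once.

The equalization has costs. It leaves hash power idle, and the payout under $s^k$ grows with the largest pool's share, which can make merging attractive. Our analysis also assumes a fixed difficulty and a leader that issues micro blocks at the prescribed rate. It remains open how much equalization survives when pools optimize over many rounds, and what the limit is for irregular rewards with unequal rivals.

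\end{document}
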